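# Minimax Rates for the Co-twin Control Effect: the Role of Continuous Individual Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The co-twin control method removes shared confounding, but it identifies a causal effect only among exposure-discordant twins whose individual covariates agree. We determine how accurately this effect can be estimated when there are $d$ continuous individual covariates. We assume bounded outcomes and a density of discordant pairs that is bounded below. Within each family, the covariate density, outcome regression and propensity score have Hölder smoothness $r$, $s$ and $t$, and they may depend on the shared confounder in any way. We find the minimax rate $n^{-\gamma/(2\gamma+d)}$ in three nested models, with and without a constant effect. Under the usual causal diagram for twins and a constant effect,
$$\gamma=\min(s,r+1)+\min(t,r+1).$$
One weighted within-pair estimator, suitably tuned, attains all six rates while allowing interference between twins. The lower bounds hold without interference. If the covariate densities are only assumed bounded, the best rate is $n^{-2/(4+d)}$ even when each family's outcome and exposure models are exactly linear, with family-specific slopes.

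**Keywords:** Co-twin control method; Interference; Minimax lower bound

## 1 Introduction

Comparing an exposed twin with an unexposed co-twin controls for everything that the two share, measured or not. Sjölander et al. [14] showed that this comparison identifies a causal effect among discordant twins with equal individual covariates. Smith et al. [15] extended the result to allow one twin's exposure to affect the other's outcome. The identified quantity is then the difference between a spillover effect and a main effect.

Both papers estimate the effect by a between-within regression, whose covariate slopes are common to all families. The identification argument needs no such assumption, so it is natural to ask how well one can do without it. For other effects, under no unmeasured confounding, Smith et al. give root-$n$ estimators that permit flexible nuisance models. The co-twin control effect presents two obstacles to a similar improvement. Continuous covariates never agree exactly, and each family has its own nuisance functions, about which it supplies only two observations.

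In this paper we find the best possible rates for bounded outcomes, under within-family smoothness conditions and a lower bound on the density of discordant pairs. They have three consequences.

First, the conditional independences in the causal diagram for twins can improve the rate of convergence. With conditionally independent exposures, they can double the effective smoothness. Second, for a constant effect, smoothness of the outcome regression and propensity score helps only up to one derivative beyond that of the covariate density. Beyond that point even exact linearity gives no further gain. Third, interference changes the meaning of the effect but does not change any of the rates.

Section 2 reviews the effect and earlier work, and Section 3 introduces the models. Section 4 gives the estimator and the matching lower bounds. Section 5 treats linear models with family-specific slopes, and Section 6 is a discussion. Proofs are in the appendices.

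## 2 Background

### 2.1 Notation and data structure

We observe $n$ independent copies of $O=(X_1,X_2,A_1,A_2,Y_1,Y_2)$. Twin $j$ has individual covariates $X_j\in[0,1]^d$, with $d\ge1$, a binary exposure $A_j$, and an outcome $Y_j$. The potential outcome under own exposure $a$ and co-twin exposure $b$ is $Y_j^{a,b}\in[-1,1]$.

A variable $U$, of arbitrary dimension, collects the shared factors. Observing shared covariates as well would change none of our results: the estimator ignores them, and the lower bounds can take them to be constant.

For a function $F(x,x')$ we write $F^\top(x,x')=F(x',x)$. A function of $x$ alone is also regarded as a function of $(x,x')$. We write $a\wedge b=\min(a,b)$.

### 2.2 The co-twin control effect

We use the following assumptions throughout.

- **C1** (*exchangeability*): $Y_j^{a,b}\perp\!\!\!\perp(A_1,A_2)\mid(U,X_1,X_2)$.
- **C2** (*consistency*): $Y_j=Y_j^{A_j,A_{3-j}}$.
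- **C3** (*positivity*): each exposure pattern has positive probability given $(U,X_1,X_2)$.
- **C4** (*symmetry*): given $U$, swapping the twins preserves the joint law of the covariates, exposures and potential outcomes.

These are the assumptions of [15, Appendix A], with symmetry stated for all variables jointly, as random labeling ensures.

Let $p_u(x,x')$ be the density of $(X_1,X_2)$ given $U=u$, and put
$$
\begin{aligned}
e_u(x,x')&=P(A_1=1,A_2=0\mid X_1=x,X_2=x',U=u),\\
\mu_u^{a,b}(x,x')&=E[Y_1^{a,b}\mid X_1=x,X_2=x',U=u].
\end{aligned}
$$
Then $f=E[p_Ue_U]$ is the observed subdensity of pairs in which only Twin 1 is exposed. Our target is
$$
\beta=\frac{\int E\big[p_Ue_U(\mu_U^{1,0}-\mu_U^{0,1})\big](x,x)\,dx}{\int f(x,x)\,dx}. \tag{1}
$$
This is the effect $E[Y^{1,0}-Y^{0,1}\mid A_1\ne A_2,\ X_1=X_2]$ of [15, Table 1], with the conditioning understood as a limit of conditioning on small $|X_1-X_2|$. Without interference, the contrast is $Y^1-Y^0$.

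We say that the effect is *constant* if $\mu_u^{1,0}-\mu_u^{0,1}\equiv\beta$ for every $u$. The main and spillover effects may still vary, provided that their difference does not.

### 2.3 Earlier work on close matches

The integrals in (1) are over a $d$-dimensional subset of a $2d$-dimensional space. Chen and Gao [2] show that the minimax rate for the integral of a $q$-Hölder regression function or density over a submanifold of codimension $d$ is $n^{-q/(2q+d)}$. Our largest model behaves as their theory suggests, and we include it as a benchmark. The other five cases use within-family structure that ordinary smoothness of the observed law does not capture.

In panel data, units whose covariates barely change play the role of closely matched twins [3, 4, 5, 6]. In particular, Honoré and Kyriazidou [6] and Graham and Powell [4] estimate common parameters by weighting toward such units, and obtain nonparametric rates under smoothness conditions on the distribution near exact matches. Our estimator uses the same idea. Related pairwise difference estimators [1] can match any two observations in the sample, whereas a twin has only one possible match.

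Projection kernels, product-form bias, and lower bounds from correlated perturbations of two nuisance functions are familiar from Robins et al. [10, 11]; see also Newey et al. [8]. The exponent $s+t$ below reflects those ideas. To our knowledge, the minimax rates in the five remaining cases, and the construction giving the cutoff at $r+1$, are new. For the interpretation of sibling comparisons under interference, see also [9, 13].

## 3 Models for the within-family distributions

For $q>0$, the Hölder norm $\|F\|_{C^q}$ is the maximum of the supremum norms of the derivatives of order less than $q$ and the $(q-\lceil q\rceil+1)$-Hölder constants of the derivatives of order $\lceil q\rceil-1$. For $q=0$ it is the supremum norm, and no continuity is required.

Fix $r\ge0$, $s,t>0$, $L\ge2$ and $0<\epsilon\le1/8$. We assume:

- **S1** (*smoothness*): for every $u$, the norms $\|p_u\|_{C^r}$, $\|\mu_u^{1,0}\|_{C^s}$, $\|\mu_u^{0,1}\|_{C^s}$ and $\|e_u\|_{C^t}$ are at most $L$.
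- **S2** (*discordance*): $f\ge\epsilon$ on $[0,1]^{2d}$.

When the effect is not assumed constant we require $r>0$, so that (1) is well defined.

**Model A** consists of the distributions satisfying C1–C4, S1 and S2. **Model B** adds G1 and G2 below. **Model C** adds G1, G2 and G3.

- **G1**: $X_1\perp\!\!\!\perp X_2\mid U$.
- **G2**: $A_j\perp\!\!\!\perp X_{3-j}\mid(U,X_j)$ and $Y_j^{a,b}\perp\!\!\!\perp X_{3-j}\mid(U,X_j)$.
- **G3**: $A_1\perp\!\!\!\perp A_2\mid(U,X_1,X_2)$.

G1 and G2 follow from the causal diagrams for the co-twin control method in [15, Figure 1]. G2 and G3 are the restrictions of that paper's Model 2, with $U$ in place of the measured shared covariates.

In Model B we take the functions in S1 to have the corresponding form: $p_u=\bar p_u\bar p_u^\top$ for a density $\bar p_u(x)$, the regressions $\mu_u^{a,b}$ depend on $x$ alone, and
$$
e_u-e_u^\top=\pi_u-\pi_u^\top,\qquad \pi_u(x)=P(A_1=1\mid X_1=x,U=u). \tag{2}
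$$
In Model C, also $e_u=\pi_u(1-\pi_u^\top)$. By S1 and (2), $\bar p_u$ and $\pi_u$ are uniformly bounded in $C^r$ and $C^t$ respectively.

## 4 Optimal estimation of the co-twin control effect

The minimax root mean squared error has order $n^{-\gamma/(2\gamma+d)}$, with $\gamma$ as in Table 1.

| | Unrestricted effect ($r>0$) | Constant effect ($r\ge0$) |
|---|---|---|
| Model A | $\min(r,s,t)$ | $\min(s+t,\ s+1,\ t+1,\ r+2)$ |
| Model B | $\min(2r,\ r+s,\ t)$ | $\min(s,r+1)+\min(t,r+1)$ |
| Model C | $\min(2r,\ r+s,\ 2t,\ s+t)$ | $\min(s,r+1)+\min(t,r+1)$ |

*Table 1. The exponent $\gamma$. The indices $r,s,t$ are the within-family smoothness of the covariate density, outcome regression and propensity score.*

For example, let $r=s=t=q$. With an unrestricted effect, $\gamma=q$ in Models A and B. Adding to Model B either conditionally independent exposures or a constant effect gives $\gamma=2q$.

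### 4.1 A weighted within-pair estimator

Partition $[0,1]^d$ into cubic cells of side $h$, where $1/h$ is an integer. Let $K(x,x')$ be the kernel of the orthogonal projection, under Lebesgue measure, onto functions that are polynomials of degree at most $k$ on each cell. Define
$$
\begin{aligned}
\widehat T_h&=\frac1n\sum_{i=1}^nK(X_{i1},X_{i2})(A_{i1}-A_{i2})(Y_{i1}-Y_{i2}),\\
\widehat D_h&=\frac1n\sum_{i=1}^nK(X_{i1},X_{i2})(A_{i1}-A_{i2})^2.
\end{aligned}
$$
Let $\widehat\beta$ be $\widehat T_h/\widehat D_h$ truncated to $[-2,2]$, with $\widehat\beta=0$ if $\widehat D_h=0$. No nuisance function is fitted. When $k=0$, this is the mean exposed-minus-unexposed difference among discordant pairs whose covariates fall in the same cell.

**Theorem 1.** *Consider any case in Table 1. Take $k=0$ if $r=0$, and any fixed integer $k\ge\gamma-1$ if $r>0$. If $h\asymp n^{-1/(2\gamma+d)}$, then uniformly over the model,*
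$$E(\widehat\beta-\beta)^2\le Cn^{-2\gamma/(2\gamma+d)}.$$

The proof is in Appendix A.

### 4.2 Lower bounds

**Theorem 2.** *Consider any case in Table 1. There is $c_0>0$ such that, for all large $n$, the model contains distributions $P_+$ and $P_-$ with the following properties.*

1. *Outcomes are binary, there is no interference, and every exposure pattern has probability at least $1/5$ given $(U,X_1,X_2)$.*
2. *The effects have opposite signs and absolute value at least $c_0n^{-\gamma/(2\gamma+d)}$.*
3. *The two laws of $(O_1,\dots,O_n)$ are within $1/10$ in total variation.*

*Consequently every estimator has mean squared error at least $0.45\,c_0^2\,n^{-2\gamma/(2\gamma+d)}$ under one of them.*

The proof is in Appendix B. Its main step concerns the constant effect. An effect that is present in every family should be visible in every discordant pair, however far apart the twins' covariates are. We construct a population of families in which confounding cancels this signal, apart from a remainder concentrated on closely matched pairs.

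### 4.3 Confidence intervals and choice of cell size

By Theorem 1 and Markov's inequality, the interval $\widehat\beta\pm C'n^{-\gamma/(2\gamma+d)}$ has uniform 95% coverage for a suitable model-dependent $C'$. This order of length is optimal. An interval with uniform 95% coverage must contain both effects of Theorem 2 with $P_+$-probability at least $0.8$.

The cell size can be chosen from the data by Lepski's method [7]. For dyadic $h$ with $nh^d\ge\log n$, set
$$
\lambda_h=\Lambda\sqrt{\frac{\log n}{nh^d}},\qquad I_h=\{b\in[-2,2]:|\widehat T_h-b\widehat D_h|\le\lambda_h\}.
$$
Find the largest such $h$ for which $\bigcap_{h'\le h}I_{h'}$ is nonempty, and let $\widetilde\beta$ be the midpoint of that intersection. If there is no such $h$, put $\widetilde\beta=0$.

**Corollary 1.** *Let $k$ be as in Theorem 1, and let $\Lambda$ be large enough in terms of $(d,k,L)$. In each case of Table 1, uniformly over the model,*
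$$E(\widetilde\beta-\beta)^2\le C(\log n/n)^{2\gamma/(2\gamma+d)}.$$

Once $k$ is fixed, this estimator does not require knowing which model holds or whether the effect is constant.

## 5 Example: linear models with family-specific slopes

Consider the distributions without interference that satisfy C1–C4, G1–G3, S2 and $\|p_u\|_{C^r}\le L$, and for which
$$
\begin{aligned}
P(A_j=1\mid U,X_1,X_2)&=a_U+b_U\cdot X_j,\\
E[Y_j^a\mid U,X_1,X_2]&=\alpha_U+\beta a+\lambda_U\cdot X_j.
\end{aligned}\tag{3}
$$
If $\lambda_U$ is the same in all families, least squares on within-pair differences estimates $\beta$ at the root-$n$ rate. Allowing the slope to vary changes the answer.

**Corollary 2.** *In model (3), the minimax root mean squared error has order*
$$n^{-(2r+2)/(4r+4+d)}.$$
*For $r=0$ this is $n^{-2/(4+d)}$. Moreover, along a sequence of distributions in this model, $|\beta|$ has the displayed order while the least squares within-pair coefficient of the between-within regression is $O_P(n^{-1/2})$.*

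Here the between-within regression is that of $Y_j$ on an intercept, $A_j$, $(A_1+A_2)/2$, $X_j$ and $X_{3-j}$. Along this sequence, an interval of length $O_P(n^{-1/2})$ centered at its within-pair coefficient has coverage tending to zero.

With four continuous covariates and $r=0$, the optimal rate is $n^{-1/4}$. Simple matching within cells attains it, and needs only Lipschitz outcome and propensity functions to do so.

## 6 Discussion

Under the conditions of Section 3, Table 1 gives the limit to how far the co-twin control method can be improved. The rate is always slower than root-$n$, so root-$n$ precision must come from further assumptions, such as common slopes. On the other hand, symmetry and the causal diagram can give a much better rate than the smoothness of the observed regression would suggest.

We have determined rates, not constants. The lower bounds use binary outcomes and do not address models that prescribe a Gaussian error law. Our models also exclude a positive probability of exact covariate ties. Larger sibships reveal higher moments of the family-specific functions, and it remains to be seen whether this moves the cutoff at $r+1$.

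## Appendix A. Upper bounds

Constants in this appendix are uniform in $u$, $x$, $h$ and the distribution in the model.

### A.1 Local approximation

The kernel $K$ is symmetric, is bounded by $Ch^{-d}$, and vanishes unless its arguments lie in the same cell. Write
$$QF(x)=F(x)-\int K(x,x')F(x')\,dx'.$$
On each cell $I$, the operator $Q$ is an orthogonal projection. Hence
$$
\int_IF_1F_2-\iint_{I^2}K(x,x')F_1(x)F_2(x')\,dx\,dx'=\int_IQF_1\,QF_2. \tag{4}
$$

Fix $x$, and let $0\le q_0\le q$. Say that $F$ has *order $(q_0,q)$ at $x$* if
$$|F(x')|\le C|x'-x|^{q_0},\qquad |F(x')-P(x')|\le C|x'-x|^q$$
for a polynomial $P$ of bounded degree and coefficients. We use three facts.

- **O1.** A $C^q$ function has order $(0,q)$. If it vanishes at $x$, it has order $(q\wedge1,q)$. This is Taylor's theorem.
- **O2.** The product of functions of orders $(q_0,q)$ and $(q_0',q')$ has order $\big(q_0+q_0',\ (q+q_0')\wedge(q'+q_0)\big)$. Indeed, $FF'-PP'=(F-P)F'+P(F'-P')$, and $|P(x')|\le C|x'-x|^{q_0}$.
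- **O3.** If $F$ has order $(q_0,q)$ at $x$, then $|QF(x)|\le Ch^{q\wedge(k+1)}$. To see this, truncate $P$ at degree $k$ about $x$. The operator $Q$ annihilates the truncation, and the remainder has the stated size on the cell of $x$.

When $r>0$ we have $k+1\ge\gamma$. Thus O3 bounds a product of two residuals by $Ch^\gamma$ whenever their indices $q$ sum to at least $\gamma$.

### A.2 The bias

By C1, C2 and C4,
$$
E(\widehat T_h-\beta\widehat D_h)=2E\iint KF_U,\qquad F_u=p_ue_u\{\mu_u^{1,0}-(\mu_u^{0,1})^\top-\beta\}.
$$
We show that, in all six cases,
$$
|E(\widehat T_h-\beta\widehat D_h)|\le Ch^\gamma. \tag{5}
$$

*Unrestricted effect.* By (1), $E\int F_U(x,x)\,dx=0$. It therefore suffices to bound $\iint KF_u-\int F_u(x,x)\,dx$ for each $u$.

In Model A, $F_u(x,\cdot)$ is bounded in $C^{r\wedge s\wedge t}$, and O3 applies.

In Model C, $F_u$ is a sum of two products $F_1(x)F_2(x')$. In each, one factor is bounded in $C^{r\wedge t}$ and the other in $C^{r\wedge s\wedge t}$. By (4) and O3 we obtain the exponent
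$$(r\wedge t)+(r\wedge s\wedge t)=\min(2r,r+s,2t,s+t).$$

In Model B, replace $e_u$ on each $I^2$ by its Taylor polynomial at the center. This changes both integrals by $O(h^t)$ in total. On each $I^2$, what remains is a sum of boundedly many products $F_1(x)F_2(x')$, with one factor bounded in $C^r$ and the other in $C^{r\wedge s}$. Applying (4) and O3 cell by cell gives the exponent $\min(t,2r,r+s)$.

*Constant effect.* Drop the index $u$ and write $\mu=\mu^{0,1}$. Now $F=pe(\mu-\mu^\top)$. Since $K$ and $p$ are symmetric,
$$
2\iint KF=\iint K\,p\,(e-e^\top)(\mu-\mu^\top). \tag{6}
$$
Put $\bar s=s\wedge1$ and $\bar t=t\wedge1$. By O1 and O2, the function multiplying $K$, as a function of $x'$, has order $(\bar s+\bar t,\gamma_A)$ at $x$, where
$$
\gamma_A=\min(r+\bar s+\bar t,\ s+\bar t,\ t+\bar s)=\min(s+t,\ s+1,\ t+1,\ r+2).
$$
If $r=0$, all three exponents in the last column of Table 1 equal $\bar s+\bar t$, and taking absolute values in (6) proves (5). If $r>0$, the function vanishes at $x'=x$, so O3 proves (5) in Model A.

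It remains to treat Model B, which contains Model C, with $r>0$. Substitute (2) in (6), expand, and apply (4). The terms $\int\bar p^2\pi\mu$ cancel, and (6) equals
$$
2\int\big\{Q(\bar p\pi)\,Q(\bar p\mu)-Q(\bar p\pi\mu)\,Q\bar p\big\}(x)\,dx. \tag{7}
$$
By linearity of $Q$, the integrand is unchanged when constants are added to $\pi$ or $\mu$. To bound it at a given $x$, we may therefore assume that $\pi(x)=\mu(x)=0$.

By O1 and O2, the second indices of the orders of $\bar p\pi$, $\bar p\mu$, $\bar p\pi\mu$ and $\bar p$ at $x$ are then
$$
t^*=t\wedge(r+\bar t),\qquad s^*=s\wedge(r+\bar s),\qquad \gamma_A,\qquad r.
$$
Here $t^*=t\wedge(r+1)$ and $s^*=s\wedge(r+1)$, so $s^*+t^*=\gamma$. Also,
$$
\gamma_A+r=\min\{(r+\bar s)+(r+\bar t),\ s+(r+\bar t),\ t+(r+\bar s)\}\ge s^*+t^*.
$$
By O3, both products in (7) are $O(h^\gamma)$. This proves (5).

### A.3 Proof of Theorem 1

We have $E\widehat D_h=2\iint Kf$. If $r=0$, then $K\ge0$ and $\iint K=1$, so $E\widehat D_h\ge2\epsilon$. If $r>0$, then $f$ is bounded in $C^{r\wedge t}$, and O3 gives $E\widehat D_h\ge\epsilon$ for small $h$.

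The observed covariate density is at most $L$. Hence $\widehat D_h$ and $\widehat T_h-\beta\widehat D_h$ have variances at most $C/(nh^d)$. In particular, $P(\widehat D_h<\epsilon/2)\le C/(nh^d)$. Outside this event,
$$|\widehat\beta-\beta|\le(2/\epsilon)\,|\widehat T_h-\beta\widehat D_h|.$$
Since $|\widehat\beta-\beta|\le4$ always, (5) gives $E(\widehat\beta-\beta)^2\le C\{h^{2\gamma}+(nh^d)^{-1}\}$. The choice of $h$ completes the proof. ∎

### A.4 Proof of Corollary 1

The summands in $\widehat T_h$ and $\widehat D_h$ have absolute value and variance at most $Ch^{-d}$. For large $\Lambda$, Bernstein's inequality and a union bound show that, with probability at least $1-1/n$,
$$|\widehat T_h-E\widehat T_h|+2|\widehat D_h-E\widehat D_h|\le\lambda_h/2$$
for every $h$ in the grid.

Let $h_*$ be the largest grid value at which the bound in (5) is at most $\lambda_h/2$. Then $h_*\asymp(\log n/n)^{1/(2\gamma+d)}$. On the event above, $\beta\in I_h$ for all $h\le h_*$, and so $\widetilde\beta\in I_{h_*}$. For large $n$ we also have $\widehat D_{h_*}\ge\epsilon/2$, whence $|\widetilde\beta-\beta|\le4\lambda_{h_*}/\epsilon$. The complementary event contributes at most $16/n$ to the risk. ∎

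## Appendix B. Lower bounds

### B.1 Reduction to two functions

Let $N\ge1$, and fix an integer $q_*\ge\max(r,s,t,1)$. Define
$$|F|_N=\sum_{|\alpha|\le q_*}\frac{\|\partial^\alpha F\|_\infty}{\alpha!\,N^{|\alpha|}}.$$
This norm is submultiplicative by Leibniz's rule. Interpolation between consecutive derivatives gives
$$\|F\|_{C^q}\le CN^q|F|_N\qquad(0\le q\le q_*).$$
Write $\rho_q=\eta N^{-q}$, where $\eta>0$ is a sufficiently small constant. Constants below may depend on $\eta$ but not on $N$.

Let $\nu$ be uniform on $[-1,1]^d$, and put
$$
\phi(x,x')=E\cos\{N\nu\cdot(x-x')\}=\prod_{i=1}^d\frac{\sin N(x_i-x_i')}{N(x_i-x_i')}.
$$
Then $\phi(x,x)=1$, $|\phi|_N\le C$ and $\iint\phi^2\le CN^{-d}$.

A *template* is a random tuple $(G,v,c,m,\theta)$ of functions of $(x,x')$ such that $G$ and $c$ are symmetric, and
$$\|G-1\|_{C^r},\quad\|v\|_{C^t},\quad\|c\|_{C^t},\quad\|m\|_{C^s},\quad\|\theta\|_{C^s}$$
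are bounded by a sufficiently small constant. Multiply $(v,m)$ by an independent fair sign. For $\kappa=\pm1$, define $P_\kappa$ as follows.

1. Let $U$ be the tuple, with its law reweighted in proportion to $\iint G$.
2. Given $U$, draw $(X_1,X_2)$ from the density $G/\iint G$.
3. Draw the signs $\sigma_j=2A_j-1$ with probabilities $\{(1+\sigma_1v)(1+\sigma_2v^\top)+\sigma_1\sigma_2c\}/4$.
4. Draw $Y_j^{a,b}=Y_j^a\in\{-1,1\}$, conditionally independently of each other and of the exposures. The mean of $Y_1^a$ is $\kappa\{m+(2a-1)\theta\}$, and the mean of $Y_2^a$ is its transpose.

These distributions lie in Model A and have property 1 of Theorem 2. They lie in Model B if $G=gg^\top$ and $g,v,m,\theta$ depend on $x$ alone. They lie in Model C if, in addition, $c=0$. If $\theta$ is a nonrandom constant, the effect is constant and equals $2\kappa\theta$.

From now on, expectations refer to the law of the template before reweighting. Define
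$$
\Psi_1=E[G(mv+\theta)],\qquad \Psi_2=E[G(mv^\top+\theta vv^\top+\theta c)]. \tag{8}
$$
These functions are unaffected by the random sign. On the diagonal, $e_U=(1-v^2-c)/4$, so (1) becomes
$$
\beta(P_\kappa)=2\kappa\,\frac{\int(\Psi_1-\Psi_2)(x,x)\,dx}{\int E[G(1-v^2-c)](x,x)\,dx}. \tag{9}
$$

**Lemma 1.** *Suppose that for all large $N$ there is a template, with $P_\pm$ in a given model, such that*
$$|\beta(P_+)|\ge c_1N^{-\gamma},\qquad|\Psi_1|+|\Psi_2|\le CN^{-\gamma}|\phi|,$$
*where $c_1>0$. Then the conclusions of Theorem 2 hold for that model with exponent $\gamma$.*

*Proof.* Use as dominating measure the product of Lebesgue measure and the uniform law on the four signs. With $Z=E\iint G$, the observed density under $P_\kappa$ is
$$
Z^{-1}E\Big[G\{(1+\sigma_1v)(1+\sigma_2v^\top)+\sigma_1\sigma_2c\}\{1+\kappa y_1(m+\sigma_1\theta)\}\{1+\kappa y_2(m^\top+\sigma_2\theta^\top)\}\Big].
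$$
It is bounded away from zero. Terms of odd degree in $(v,m)$ have mean zero, and terms of even degree in $\kappa$ agree under $P_+$ and $P_-$. The difference of the two densities is therefore
$$
2Z^{-1}\{y_1(\sigma_1\Psi_1+\sigma_2\Psi_2)+y_2(\sigma_2\Psi_1^\top+\sigma_1\Psi_2^\top)\}.
$$
Thus the one-pair $\chi^2$ divergence is at most $CN^{-2\gamma-d}$.

Take $N=M_0n^{1/(2\gamma+d)}$. The $n$-pair divergence is at most $\exp(CM_0^{-2\gamma-d})-1$, which gives property 3 for a large constant $M_0$. Property 2 follows from the hypothesis and (9).

For the risk bound we use the usual two-point argument [12]. The sign of any estimator is a test between $P_+$ and $P_-$, so it errs with probability at least $0.45$ under one of them. When it errs, the estimation error is at least $|\beta|$. ∎

Each entry of Table 1 is a minimum of several exponents. In particular,
$$s\wedge(r+1)+t\wedge(r+1)=\min(s+t,\ r+s+1,\ r+t+1,\ 2r+2).$$
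It suffices to construct a template for each exponent separately, in the relevant model or a submodel.

### B.2 Direct constructions

Let $\zeta(x)=\sqrt2\cos(N\nu\cdot x+\omega)$, with $\omega$ an independent uniform phase. Then $|\zeta|_N\le C$, $E[\zeta\zeta^\top]=\phi$, and all odd moments of $\zeta$ vanish. Let $\xi$ be an independent fair sign and $B=(1+\xi)/2$.

In Table 2, components that are not listed are $G=1$ and $v=c=m=0$. Listing $g$ means that $G=gg^\top$. The last column follows by substitution in (8).

| Exponent | Model | Template | $(\Psi_1,\Psi_2)$ |
|---|---|---|---|
| $r$ | A | $G=1+\rho_r\xi\phi,\ \theta=\eta\xi$ | $(\eta\rho_r\phi,\ 0)$ |
| $s$ | A | $\theta=\rho_s\phi$ | $(\rho_s\phi,\ 0)$ |
| $t$ | B | $c=\rho_t\xi\phi,\ \theta=\eta\xi$ | $(0,\ \eta\rho_t\phi)$ |
| $2r$ | C | $g=1+\rho_rB\zeta,\ \theta=\eta\xi$ | $(\eta\rho_r^2\phi/2,\ 0)$ |
| $r+s$ | C | $g=1+\rho_r\zeta,\ \theta=\rho_s(\zeta-\rho_r)$ | $(\rho_r\rho_s(1-\rho_r^2)\phi,\ 0)$ |
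| $2t$ | C | $v=\rho_tB\zeta,\ \theta=\eta\xi$ | $(0,\ \eta\rho_t^2\phi/2)$ |
| $s+t$ | C | $v=\rho_t\zeta,\ m=-\rho_s\zeta,\ \theta=\rho_s\rho_t$ | $(0,\ -\rho_s\rho_t(1-\rho_t^2)\phi)$ |

*Table 2. Templates for seven of the exponents.*

By (9), every row satisfies the hypotheses of Lemma 1. This proves Theorem 2 for unrestricted effects. The last row has a constant effect, so it also supplies the exponent $s+t$ in all three constant-effect cases.

### B.3 Hiding a constant effect

Set $\delta=0$ for Model A and $\delta=r$ for Model C. The result for Model B follows from that for Model C. The exponents still needed are
$$
\text{(i) }\gamma=\delta+s+1,\qquad\text{(ii) }\gamma=\delta+t+1,\qquad\text{(iii) }\gamma=\delta+r+2.
$$
We take $c=0$ and $\theta$ a nonrandom constant, and choose a law for $(G,v,m)$.

*Admissible laws.* In Model A, require $G$ to be symmetric with $|G-1|_N\le\rho_r$. In Model C, require $G=gg^\top$ with $|g-1|_N\le\rho_r$, and let $g,v,m$ depend on $x$ alone. Call $F$ *small affine* if it is affine and $|F|_1\le\eta$. In the three cases we also require:

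- (i) $v$ is small affine and $|m|_N\le\rho_s$;
- (ii) $m$ is small affine and $|v|_N\le\rho_t$;
- (iii) both $v$ and $m$ are small affine.

A law $\Pi$ on such triples is *admissible*. Put
$$
H(\Pi)=\big(E[Gmv],\ E[Gmv^\top]\big),\qquad W(\Pi)=\big(E[G],\ E[Gvv^\top]\big).
$$
Then $(\Psi_1,\Psi_2)=H+\theta W$. Here $H$ is the contribution of confounding and $\theta W$ is that of the effect. We will make them cancel up to a multiple of $\phi$.

*Cost and size.* A pair of functions has *cost at most $M$* if it equals $MH(\Pi)$ for an admissible $\Pi$. Admissibility is preserved by mixing laws and by multiplying $m$ by a number in $[-1,1]$. Hence cost bounds add under sums and differences, scale under scalar multiplication, and are preserved under averaging.

In Model A, a function $S$ has *size at most $M$* if $|S|_N\le M$. In Model C, it has size at most $M$ if
$$S=M\,E[F\tilde F^\top]$$
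for random functions $F,\tilde F$ of $x$ with $|F|_N,|\tilde F|_N\le1$. In both models, size bounds add under sums, multiply under products, and are preserved by transposition and averaging. In Model C this follows by using mixtures for sums and independent representations for products. Size also bounds the supremum norm.

Both components of $W(\Pi)$ are symmetric and have size $O(1)$, uniformly over admissible $\Pi$. In Model C this is because they equal $E[gg^\top]$ and $E[(gv)(gv)^\top]$.

**Lemma 2.** *In each of cases (i)–(iii), if $R$ is symmetric and has size at most one, then $(R,R)$ and $(R(1-\phi),0)$ have cost at most $CN^\gamma$.*

*Proof.* Fix $\nu\in[-1,1]^d$, and put $w(x)=\nu\cdot x$ and $z=w-w^\top$. The functions $w$ and $w^\top$ have size $O(1)$. Let $\ell,\tilde\ell\in\{1,w\}$, and choose a constant $\eta'>0$ so that $\eta'\ell$ is always small affine.

*Step 1: basic pairs.* For $S$ of size at most one, and symmetric $R$ of size at most one, we claim:
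$$
\begin{array}{lll}
\text{(i)}&(S\ell,\ S\ell^\top)&\text{has cost }O(N^{\delta+s});\\
\text{(ii)}&(\ell S,\ \ell S^\top)&\text{has cost }O(N^{\delta+t});\\
\text{(iii)}&(R\ell\tilde\ell,\ R\ell\tilde\ell^\top)&\text{has cost }O(N^{\delta+r}).
\end{array}\tag{10}
$$

In Model A, take $(G,v,m)=(1,\eta'\ell,\rho_sS)$ for (i), and $(1,\rho_tS,\eta'\ell)$ for (ii). For (iii), take $m=\eta'\ell$ and $v=\eta'\tilde\ell$, and subtract the value of $H$ at $G=1$ from its value at $G=1+\rho_rR$.

In Model C, it suffices by averaging to prove (i) and (ii) for $S=F\tilde F^\top$. For (i), take $g=1+\rho_r\xi\tilde F$, $m=\rho_s\xi F$ and $v=\eta'\ell$, with $\xi$ a fair sign. Then
$$E[Gm]=\rho_r\rho_s(F\tilde F+F\tilde F^\top).$$
Subtract the value of $H$ at $g=1$, $m=\rho_r\rho_sF\tilde F$, $v=\eta'\ell$. What remains is $\eta'\rho_r\rho_s(S\ell,S\ell^\top)$, which proves (i).

For (ii), exchange the roles of $m$ and $v$, replace $\rho_s$ by $\rho_t$, and note that $E[Gv^\top]=E[Gv]^\top$.

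For (iii), write $R=E[F\tilde F^\top]$. By symmetry,
$$R=E[F_+F_+^\top-F_-F_-^\top],\qquad F_\pm=(F\pm\tilde F)/2.$$
The choice $g=1+\rho_r\xi F_\pm$ gives $E[G]=1+\rho_r^2E[F_\pm F_\pm^\top]$. Take $m=\eta'\ell$ and $v=\eta'\tilde\ell$, and subtract the two values of $H$. This proves (10).

Taking $\ell=\tilde\ell=1$ and $S=R$ in (10) gives the assertion about $(R,R)$.

*Step 2: removing the second component.* In case (i), (10) shows that
$$(Sz,0)=(Sw,Sw^\top)-(Sw^\top,Sw^\top)$$
has cost $O(N^{\gamma-1})$. In case (ii), the same bound holds when $S^\top=-S$, because then
$$(Sz,0)=(wS,wS^\top)-\big(w^\top S,(w^\top S)^\top\big).$$

In case (iii), add four pairs of the form (10):

- $(\ell,\tilde\ell)=(w,w)$, with $2R$ in place of $R$;
- $(\ell,\tilde\ell)=(w,1)$ and $(1,w)$, each with $-(w+w^\top)R$ in place of $R$;
- $(\ell,\tilde\ell)=(1,1)$, with $\{w^2+(w^\top)^2\}R$ in place of $R$.

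The first components sum to $Rz^2$ and the second components sum to zero. Thus $(Rz^2,0)$ has cost $O(N^{\gamma-2})$.

*Step 3: integrating over frequencies.* We have
$$
1-\cos(Nz)=z\int_0^N\sin(\lambda z)\,d\lambda=z^2\int_0^N(N-\lambda)\cos(\lambda z)\,d\lambda.
$$
By the addition formulas, $\sin(\lambda z)$ and $\cos(\lambda z)$ have size $O(1)$, uniformly in $\nu$ and $0\le\lambda\le N$. The first integral is therefore antisymmetric with size $O(N)$, and the second is symmetric with size $O(N^2)$.

Multiply by $R$ and apply Step 2, using the first representation in cases (i) and (ii) and the second in case (iii). It follows that $(R\{1-\cos(Nz)\},0)$ has cost $O(N^\gamma)$. Averaging over $\nu$ proves the lemma. ∎

*Completion of the proof of Theorem 2.* Let $\Pi$ be admissible and write $W(\Pi)=(W_1,W_2)$. By Lemma 2, the pair
$$
W(\Pi)-\big((W_1-W_2)\phi,\ 0\big)=(W_2,W_2)+\big((W_1-W_2)(1-\phi),\ 0\big)
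$$
has cost at most $M=CN^\gamma$, where $C$ does not depend on $\Pi$.

The families introduced to cancel the effect in $\Pi$ carry the same effect themselves, so we iterate. Let $\Pi_0$ be the point mass at $(G,v,m)=(1,0,0)$. Given $\Pi_i$, choose an admissible $\Pi_{i+1}$ with
$$
MH(\Pi_{i+1})=-W(\Pi_i)+(R_i\phi,0),\qquad R_i=W_1(\Pi_i)-W_2(\Pi_i).
$$
The functions $R_i$ are uniformly bounded. Set
$$\Pi=\sum_{i\ge0}2^{-i-1}\Pi_i,\qquad\theta=\frac1{2M}.$$
Both $H$ and $W$ are linear in the law, and $H(\Pi_0)=0$. Therefore
$$
(\Psi_1,\Psi_2)=H(\Pi)+\theta W(\Pi)=\theta\Big(\phi\sum_{i\ge0}2^{-i-1}R_i,\ 0\Big).
$$
For large $N$ this is a template, and its effect is the constant $2\kappa\theta$, of order $N^{-\gamma}$. Lemma 1 now gives all the remaining exponents. ∎

### B.4 Proof of Corollary 2

The coefficients in (3) are bounded, since the regressions are bounded on the cube. Model (3) is therefore contained in Model C with a constant effect and $s=t=r+1$, after enlarging $L$. Theorem 1 gives the upper bound with $\gamma=2r+2$. The distributions of case (iii) in Model C satisfy (3), which gives the lower bound.

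For the last assertion, take $P_+$ from that construction, with $N$ as in Lemma 1. The density displayed in the proof of that lemma shows that
$$\big|E[Y_j\mid A_1,A_2,X_1,X_2]\big|\le CN^{-\gamma}|\phi(X_1,X_2)|.$$
This regression function has $L^2$ norm $O(N^{-\gamma-d/2})=O(n^{-1/2})$. Since the regressors and outcomes are bounded, their sample cross-moments are $O_P(n^{-1/2})$. The joint density of the exposures and covariates is bounded below, so the Gram matrix of the between-within regression is uniformly nonsingular. All of its least squares coefficients are therefore $O_P(n^{-1/2})$. ∎
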